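# FASTER PATH-FOLLOWING ALGORITHMS FOR DENSE SEMIDEFINITE PROGRAMMING BASED ON ORDER REDUCTION AND SAMPLING

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives two randomized algorithms that follow the central path of a semidefinite program (SDP), with $m$ dense constraint matrices of order $n$, through $L$ halvings of the path parameter. The first computes long steps from sampled entries of the data. The second reduces the problem to $\tilde O(\sqrt{n/k}\,L)$ SDPs of order $k$, for any $k\le n$ exceeding $m$ by a polylogarithmic factor. We count real operations, charge a spectral decomposition as a matrix product, and start near the path. With the recently announced bounds for matrix multiplication, the algorithms lower the best known running-time exponent for $m=n^\beta$ and every $1/3<\beta<2$. For example, it drops from $2.75$ to $2.652$ at $m=\sqrt n$, and from $3.875$ to $3.75$ at $m=n^{3/2}$. For $1/3\le\beta\le7/8$ and $1.04\le\beta\le8/5$, a whole halving costs polynomially less than the standard bound for forming a single Newton system.

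**Key words.** semidefinite programming, path-following methods, arithmetic complexity, dimension reduction, random sampling

**AMS subject classifications.** 90C22, 90C51, 68W20

## 1. Introduction.

Interior-point methods reduce the duality gap of a semidefinite program (SDP) of order $n$ by a factor $2^{-L}$ in $O(\sqrt nL)$ iterations. This theory began with Nesterov and Nemirovskii [15] and was developed for primal-dual methods by Nesterov and Todd [16], among others. Monteiro and Tsuchiya [14] proved the same bound for a family of directions with an arbitrary scaling matrix $P$. They also showed that these directions remain polynomial when centrality is measured in the operator norm instead of the Frobenius norm.

An iteration of such a method forms a Newton system. For the Nesterov–Todd direction, one rescales the $m$ constraint matrices and computes their Gram matrix. Much recent work lowers the amortized cost of this task. For linear programming, the whole path can be followed in about the time of one linear system [10, 26]. For SDP, Jiang et al. [12] obtained $\tilde O(\sqrt n(mn^2+m^\omega+n^\omega))$ operations, where $\omega$ is the exponent of matrix multiplication. Huang et al. [11] improved this for $m$ near $n^2$.

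The best bounds known to us are due to Song and Zhang [19, 20]. With $\omega\le9/4$ and $m=n^\beta$, their exponent of $n$ is

$$2+\tfrac32\beta,\qquad \beta+\tfrac94,\qquad 2+\tfrac54\beta,\qquad \tfrac12+\tfrac94\beta,\qquad \beta+\tfrac52$$

on the successive intervals with endpoints $1/6,\ 1/2,\ 1,\ 3/2,\ 8/5,\ 2$.

This paper exploits the two freedoms identified in [14]: the scaling need not be tied to the iterate, and errors need only be small in the operator norm. We work with a norm that interpolates between the Frobenius and operator norms. Errors in this norm can be controlled with a small part of the data. We prove in Corollary 6.5 that a halving of the path parameter costs $\tilde O(n^{e(\beta)+o(1)})$ operations, where

$$
e(\beta)=\begin{cases}
\frac12\left(3+\beta+\sqrt{1+(1+\beta)^2}\right), & 1/3\le\beta\le 7/8,\\
\beta+2.133, & 7/8<\beta\le 5/4,\\
\max\{\beta+13/6,\ 3(1+\beta)/2\}, & 5/4<\beta\le 8/5,\\
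2+\beta+\beta^2/8, & 8/5<\beta\le 2.
\end{cases}\tag{1.1}
$$

The algorithms are randomized, and the model of computation is that of section 2.2. As in [20], the numerical exponents use recent preprints on matrix multiplication. The general bounds of Theorems 5.3 and 6.4 do not depend on those preprints.

| $\beta$ | 1/2 | 3/4 | 1 | 5/4 | 3/2 | 7/4 |
|---|---|---|---|---|---|---|
| input size | 2.5 | 2.75 | 3 | 3.25 | 3.5 | 3.75 |
| forming one Newton system | 2.667 | 2.893 | 3.125 | 3.446 | 3.782 | 4.133 |
| Song and Zhang | 2.75 | 3 | 3.25 | 3.563 | 3.875 | 4.25 |
| this paper | 2.652 | 2.883 | 3.133 | 3.383 | 3.75 | 4.133 |

Our main structural result is the order reduction of Theorem 6.4. It replaces the quadratic model of the barrier by the barrier of a small random SDP. Earlier sketches for SDP either approximate the Hessian [18] or give low accuracy under trace-norm assumptions [7]. Our sketch is a traceless version of the one used by Swartworth and Woodruff [21] to estimate eigenvalues.

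The small SDPs, and problems with $m\ge n$, are solved by a primal-dual method whose directions are found by stochastic mirror descent. Several of its ingredients have predecessors:

- Entrywise sampling goes back to [1] and is used for SDP in [20].
- The sampler of Lemma 3.2 adapts those of [8, 20].
- Sampling differences of iterates, and anchoring to past iterates, are known devices for matrix games and variational inequalities [2, 9].
- Low-rank updating of the scaling follows [10, 12].
- Lemma 3.3 uses the volumetric potential [4].

Section 2 states the problem and the model. Section 3 contains technical results on sampling, which section 4 uses to compute directions. Section 5 analyzes the primal-dual algorithm. Section 6 proves the order reduction and derives (1.1). Section 7 gives concluding remarks.

**1.1. Notation and terminology.** $\mathcal S^n$ is the space of symmetric $n\times n$ matrices, with inner product $A\bullet B=\operatorname{Tr}AB$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The positive part of $Z\in\mathcal S^n$ is $(Z)_+$. A pair of matrices is identified with a block diagonal matrix. For $\tau\ge1$, let

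$$|Z|_\tau\equiv\max\{\|Z\|,\ \|Z\|_F/\sqrt\tau\}.$$

We assume that $L\ge1$ and that $n$ exceeds an absolute constant, and we put $\ell\equiv\ln(nL)$. The symbol $\tilde O$ hides powers of $\ell$. *With high probability* means with probability at least $1-e^{-c\ell}$, for any prescribed constant $c$. For an integer $t\ge1$, $k(t)$ is the largest power of two dividing $t$. Matrix dimensions are rounded up without comment.

## 2. The SDP problem and preliminary discussion.

**2.1. The SDP problem.** Let $A_1,\dots,A_m\in\mathcal S^n$ be linearly independent, and write $\mathcal AX=(A_i\bullet X)_i$. The primal and dual problems are

$$\min\{C\bullet X:\mathcal AX=b,\ X\succeq0\},\qquad \max\{b^Ty: S=S(y)\equiv C-\mathcal A^*y\succeq0\}.$$

Let $\mathcal L$ be the range of $\mathcal A^*$, let $\Pi$ be the orthogonal projector onto $\mathcal L$, and let $\Pi^\perp=I-\Pi$. The central path consists of the feasible points $(X_\nu,S_\nu,y_\nu)$ with $X_\nu S_\nu=\nu I$.

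For $1\le\tau\le n$, the neighborhood $\mathcal N(\tau,\nu)$ consists of the strictly feasible points for which the matrix $V=(X^{1/2}SX^{1/2}/\nu)^{1/2}$ satisfies

$$V\succeq I/2,\qquad \|V-I\|_F^2\le\tau .$$

Such a point has $X\bullet S\le4n\nu$. The *path-following problem* is to compute a point of $\mathcal N(1,2^{-L}\nu_0)$ from a given point of $\mathcal N(1,\nu_0)$.

A standard embedding supplies a starting point if none is known. Scale the problem so that $\|C\|_F\le1$ and some optimal $X^*$ has $\operatorname{Tr}X^*\le n$. For $0<\epsilon\le1/2$, minimize $\epsilon C\bullet X+v$ subject to

$$\mathcal AX+v(b-\mathcal AI)=b,\qquad \operatorname{Tr}X+u=n+1,\qquad X\succeq0,\quad u,v\ge0 .$$

The identity matrix and the dual slack $\operatorname{diag}(I+\epsilon C,1,1)$ give a point of $\mathcal N(1,1)$. After $L=O(\ln(n/\epsilon))$ halvings, the gap is at most $\epsilon^2$. Then $C\bullet X\le C\bullet X^*+\epsilon$ and $v\le(2n+2)\epsilon$.

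**2.2. The model of computation.** Real arithmetic, comparisons, elementary scalar functions, and uniform or Gaussian draws have unit cost. Let $\mathrm{MM}(p,q,r)$ be the cost of multiplying a $p\times q$ matrix by a $q\times r$ matrix. It is symmetric in its arguments up to a constant factor. Let $\omega$ be such that matrices of order $p$ can be multiplied and inverted in $O(p^\omega)$ operations. A spectral decomposition of order $p$ is also charged $O(p^\omega)$.

Write $\mathrm{MM}(n^p,n^q,n^r)=n^{\omega(p,q,r)+o(1)}$. The function $\omega(p,q,r)$ is convex. To evaluate exponents we use the following bound [3, 13, 17, 24], valid for $p\ge q\ge r>0$:

$$\omega(p,q,r)\le p+q+\frac{\max\{0,(p+q)r-pq\}^2}{4pqr}.\tag{2.1}$$

Forming one Newton system costs $\mathrm{MM}(mn,n,n)+\mathrm{MM}(m,n^2,m)$. For this sum, (2.1) gives the exponent

$$2+\beta+\max\{1/(4+4\beta),\ \beta^2/8\}.$$

A *$\kappa$-whitener* for the data is a matrix $K$ with $\|K^T\mathcal A\mathcal A^*K-I\|\le\kappa$. We need only $\kappa\le1/2$ with $\kappa^{-1}=O(\ell)$. Suppose each $A_i$ is replaced by $PA_iP^T$, where $\operatorname{rank}(P-I)\le r$. The new data cost $O(\mathrm{MM}(mn,n,r))$. A new whitener costs $\tilde O(\mathrm{MM}(mn,n,r)+W(r))$ under either of two options, one of which is fixed for the whole run.

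*Option I:* $W(r)=m^\omega$. Take $K=(\mathcal A\Phi^T\Phi\mathcal A^*)^{-1/2}$, where $\Phi$ is a fresh subsampled randomized Hadamard transform with $\tilde O(m)$ rows. This is a $\kappa$-whitener with high probability [22].

*Option II:* $W(r)=\mathrm{MM}(m,nr,m)$. Maintain a $0$-whitener. The compression of $A_i$ to the orthogonal complement of the range of $P-I$ does not change. Hence the change $\Delta$ of the Gram matrix is a difference of two explicit Gram matrices of vectors of length $O(nr)$. The matrix $K(I+K^T\Delta K)^{-1/2}$ is then computed within the stated cost.

Given a whitener, $O(\ell)$ preconditioned Richardson steps approximate $\Pi Z$ within $e^{-c\ell}\|Z\|_F$ by a matrix in $\mathcal L$. This costs $\tilde O(mn^2)$. Likewise, $\Pi^\perp Z$ can be approximated by a matrix lying exactly in $\mathcal L^\perp$. Under Option I, subtract from an approximation $Z'$ the matrix $\Phi^T\Phi\mathcal A^*KK^T\mathcal AZ'$, whose Frobenius norm is $O(n)\|\Pi Z'\|_F$. Under Option II, the projection is exact.

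## 3. Technical results.

We use two known inequalities. For independent centered symmetric matrices $Y_i$ of order $O(n)$, by [23],

$$\mathbb E\Big\|\sum Y_i\Big\|^2\le O(\ell)\Big\|\sum\mathbb EY_i^2\Big\|+O(\ell^2)\,\mathbb E\max_i\|Y_i\|^2.\tag{3.1}$$

For martingale differences $Y_i$, the uniform smoothness of the Schatten norms [5] gives

$$\mathbb E\Big|\sum Y_i\Big|_\tau^2\le O(\ell)\sum\mathbb E|Y_i|_\tau^2 .\tag{3.2}$$

Let $(e_i)$ be the standard orthonormal basis of $\mathcal S^n$, so that $\sum e_i^2\preceq nI$. Given $Z=\sum z_ie_i$, $\sigma>0$, and $0<f\le1$, define the random matrix $\mathrm{Sp}_{\sigma,f}(Z)$ as follows. Independently for each $i$, keep $z_i/\pi_i$ with probability $\pi_i=1-\exp(-f-z_i^2/\sigma^2)$, and put $0$ otherwise. The expected number of kept coordinates is at most $n^2f+\|Z\|_F^2/\sigma^2$.

**Lemma 3.1.** *Let $N=\mathrm{Sp}_{\sigma,f}(Z)-Z$. Let $\mathcal R$ be a linear contraction of $(\mathcal S^n,\|\cdot\|_F)$ with $\sum(\mathcal Re_i)^2\preceq\mu I$. Then $\mathbb EN=0$, and*

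$$\mathbb E\|\mathcal RN\|_F^2\le\sigma^2\sum\|\mathcal Re_i\|_F^2,\qquad \mathbb E\|\mathcal RN\|^2=O(\ell^3)\,\sigma^2(\mu+1/f).$$

*Proof.* The coordinates $N_i$ are independent and centered, and $(1-\pi_i)/\pi_i\le(f+z_i^2/\sigma^2)^{-1}$. Hence $\mathbb EN_i^2\le\sigma^2$, and a kept coordinate has $N_i^2\le\sigma^2/f$. A coordinate with $z_i^2\ge s\sigma^2$ is dropped with probability at most $e^{-s}$. Thus $\mathbb E\max N_i^2=O(\sigma^2)(\ell+1/f)$, and (3.1) applies. □

**Lemma 3.2.** *After $\tilde O(mn^2)$ operations of preprocessing, a polynomial number of adaptive requests for $\mathrm{Sp}_{\sigma,f}(R)$, where $R=\mathcal A^*y-Z$ and $(y,Z)$ is given, can be answered. With high probability the answers coincide, under a suitable coupling, with exact draws. While they do, a request has expected cost*

$$\tilde O\big(n^2+m(1+n^2f+\|R\|_F^2/\sigma^2)\big).$$

*Proof.* Place the coordinates at the leaves of a binary tree of height $h=O(\ell)$. At each node, store a Gaussian sketch with $\tilde O(1)$ rows of the corresponding rows of $\mathcal A^*$. On a request, sketch $Z$ at all nodes. The squared norm of $R$ below any node can then be estimated in $\tilde O(m)$ operations. For a fixed request, all estimates are correct within a factor $1+1/h$ with high probability. At the leaves, use exact values.

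Give a node of height $j$ the rate $(1+1/h)^{3j}/\sigma^2$ times its estimate. Each rate is then at least the sum of the rates of the two children. Release a Poisson number of particles at the root, with mean equal to its rate. A particle moves to a child with probability equal to the ratio of the two rates, and otherwise disappears. The leaf counts are independent Poisson variables with means $R_i^2/\sigma^2$. Keep coordinate $i$ if its count is positive or if an independent coin of probability $1-e^{-f}$ succeeds.

Whenever the estimates are correct, the answer has exactly the required law, whatever the sketches are. We may therefore couple the run with one that uses exact draws, until that run makes a request with an incorrect estimate. Its requests are independent of the sketches, so a union bound applies. □

Sampling noise need not remain small in the operator norm after projection onto $\mathcal L$. The next lemma shows that it can be represented by a small matrix once a few directions are treated exactly.

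**Lemma 3.3.** *Let $1\le k\le n$ and $d=m+n$, and let a whitener be given. With high probability, one can find an orthogonal projector $Q$ of corank $\tilde O(k)$ and a linear contraction $\mathcal R$ such that*

$$\mathcal A\mathcal RN=\mathcal A(QNQ)\ \ \forall N,\qquad \sum\|\mathcal Re_i\|_F^2\le m,\qquad \sum(\mathcal Re_i)^2\preceq O(d/k)I .$$

*The cost is $\tilde O\big(k(m^2+n^\omega)+\mathrm{MM}(mn,n,k)+\mathrm{MM}(n^2,m,k)+W(k)\big)$. Afterwards, $\mathcal R$ can be applied with relative error $e^{-c\ell}$ in $\tilde O(mn^2+n^\omega)$ operations.*

*Proof.* For a nonsingular $P$ with $\|P\|\le1$, let $(B_j)$ be an orthonormal basis of $P\mathcal LP^T$, and let $\Pi_P$ be the projector onto this space. Put

$$M=\sum B_j^2,\qquad \rho=(PP^T)^{-1}\succeq I .$$

Then $\operatorname{Tr}M=m$. It suffices to find $P$ and $Q$ with $PQ=QP=Q$ and $M\preceq O(d/k)\rho$. Indeed, set $\mathcal RN=P^T\Pi_P(QNQ)P$. The first two properties are immediate, and

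$$\sum(\mathcal Re_i)^2\preceq\sum(P^TB_jP)^2\preceq P^TMP\preceq O(d/k)I .$$

*A potential.* For $\mu\ge1$, define

$$\Omega_\mu(P)=\tfrac12\ln\det\operatorname{Gram}(PA_iP^T)+\mu\operatorname{Tr}\rho,\qquad x(P,\mu)=\operatorname{Tr}(M-\mu\rho)_+ .$$

Replace $P$ by $e^{-Y}P$, where $Y\succeq0$. Then $\operatorname{Tr}\rho$ becomes $\operatorname{Tr}\rho e^{2Y}$. By Jensen's inequality, the first term of $\Omega_\mu$ decreases by at most $2\operatorname{Tr}MY$. Since $\ln\det Z\le\operatorname{Tr}(Z-I)$ and $\|e^{-Y}Be^{-Y}\|_F^2\le\operatorname{Tr}B^2e^{-4Y}$, it decreases by at least $\frac12\operatorname{Tr}M(I-e^{-4Y})$.

In an eigenbasis of $Y$, the total decrease of $\Omega_\mu$ is therefore at most

$$\sum_i\left[2M_{ii}Y_{ii}-\mu\rho_{ii}(e^{2Y_{ii}}-1)\right]\le\ln m\sum_i(M_{ii}-\mu\rho_{ii})_+\le2\ell\,x(P,\mu).\tag{3.3}$$

By polar decomposition, (3.3) also holds when $P$ is multiplied on the left by any nonsingular contraction.

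*One round.* Let $\kappa=1/(10\ell)$ and $\mu\ge d/k$. Use a $(\kappa/3)$-whitener of the scaled data to define a nearly orthonormal basis. Let $\tilde M$ be the average of the squares of $\tilde O(k)$ random signed sums of this basis. Each square has norm at most $2m\le2k\mu$. The matrix Bernstein inequality [25] gives, with high probability,

$$-\kappa(M+\mu\rho)\preceq\tilde M-M\preceq\kappa(M+\mu\rho).$$

Let $E$ project onto the positive eigenspace of $\tilde M-(1+10\kappa)\mu\rho$, and let $\tilde x$ be the sum of its positive eigenvalues. A round replaces $P$ by $e^{-\kappa E}P$. This decreases $\Omega_\mu$ by at least

$$2\kappa\left[(1-2\kappa)\operatorname{Tr}ME-(1+2\kappa)\mu\operatorname{Tr}\rho E\right]\ge\kappa\tilde x+\kappa^2\mu\operatorname{rank}E.\tag{3.4}$$

Here we used $(1+\kappa)\operatorname{Tr}ME\ge\tilde x+(1+9\kappa)\mu\operatorname{Tr}\rho E$. Moreover, before the round, $x(P,\mu')\le2\tilde x$ for $\mu'=\mu(1+11\kappa)/(1-\kappa)$.

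*Stages.* A stage performs $\lceil8\ell/\kappa\rceil$ rounds. It then returns to the iterate with the smallest $\tilde x$ and replaces $\mu$ by $\mu'$. By (3.3) and (3.4), each stage at least halves $x$.

Start with $P=I$ and $\mu=d/k$. After $\lceil\log_2m\rceil$ stages we have $x\le1$ and $\mu=O(d/k)$, so that $M\preceq(\mu+1)\rho$. Again by (3.3) and (3.4), the ranks of all the projectors $E$ sum to $\tilde O(m/\mu)=\tilde O(k)$. Let $Q$ project onto the intersection of their kernels. There are $\tilde O(1)$ rounds, each within the stated cost. The map $\mathcal R$ is applied as described in section 2.2. □

## 4. Computing a direction by sampling.

Fix $1\le\tau\le n$. Let $\mathcal W$ be the set of triples $w=(U,\Lambda_1,\Lambda_2)$ of symmetric matrices with

$$\|U\|\le1,\qquad\|U\|_F^2\le2\tau,\qquad\Lambda_1,\Lambda_2\succeq0,\qquad\operatorname{Tr}(\Lambda_1+\Lambda_2)\le\tau .$$

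Given matrices with $\|G_1\|,\|G_2\|,\|J\|\le2$ and symmetric matrices with $\|Z_1\|_F,\|Z_2\|_F\le4\sqrt\tau$, define the pair

$$z(w)=\big(Z_1+G_1(U+J\Lambda_1J^T)G_1^T,\ \ Z_2+G_2(-U+J\Lambda_2J^T)G_2^T\big).\tag{4.1}$$

We assume that $z^*=z(w^*)\in\mathcal L^\perp\times\mathcal L$ for some $w^*\in\mathcal W$. We seek $w$ for which $z(w)$ is close to this subspace. Let $\mathbf P$ be the orthogonal projector onto $\mathcal L^\perp\times\mathcal L$.

**4.1. The procedure.** We use a multiplier $v=(\Xi_1-\Xi_2,\ \Xi_3-\Xi_4)$, where the $\Xi_j\succeq0$ have total trace $\tau$. Write $u=(w,\Xi)$. Let $D(u,u')$ be the sum of three Bregman distances:

- the quantity $\|U-U'\|_F^2/(2\tau)$;
- the quantum relative entropy of the density matrices $\operatorname{diag}(\Lambda_1,\Lambda_2,\tau-\operatorname{Tr}(\Lambda_1+\Lambda_2))/\tau$;
- the quantum relative entropy of the density matrices $\operatorname{diag}(\Xi_1,\dots,\Xi_4)/\tau$.

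Start at the point $u_0$ with $U=0$ and uniform densities. Then $v_0=0$ and $D(u,u_0)=O(\ell)$ for all $u$. By Pinsker's inequality, every pair $R$ satisfies

$$|R\bullet(z-z')|+|R\bullet(v-v')|\le O(\tau)\,|R|_\tau\sqrt{D(u,u')}.\tag{4.2}$$

In particular, $\|z-z'\|_F^2+\|v-v'\|_F^2=O(\tau^2)D(u,u')$. Also, $\|z\|_F$ and $\|v\|_F$ are always $O(\tau)$.

Let $T=\lambda\tau$ be a power of two, where $\lambda=\Theta(\ell^2)$ with a large constant. Put

$$\eta=\ell^{-6}\lambda^{-2},\qquad\sigma_0^2=\eta\tau/d,\qquad\sigma_1^2=\eta\min\{\tau/m,\ \tau^2/n^2\}.$$

For each power of two $k\le T$, put $\bar k=\min\{k,\tau\}$, and obtain $Q_k,\mathcal R_k$ from Lemma 3.3 with parameter $\bar k$. Regroup the components of $z$ and $v$ as $p=(z^1,v^2)$ and $q=(v^1,z^2)$. Linear maps act on pairs componentwise. For $t=0,\dots,T-1$, perform the following three steps.

**(a)** Set $\hat p_0=\mathcal Ap_0$. For $t\ge1$, let $k=k(t)$ and $\Delta=p_t-p_{t-k}$, and set

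$$N_t=\mathrm{Sp}_{\sigma_0,\bar k/d}(\Delta)-\Delta,\qquad\hat p_t=\hat p_{t-k}+\mathcal A(\Delta+Q_kN_tQ_k).$$

**(b)** Starting from the previous pair of vectors $y$, which is initially $0$, repeat $O(\ell)$ times

$$y\leftarrow y+KK^T\big(\hat p_t-\mathcal A\,\mathrm{Sp}_{\sigma_1,1/n}(\mathcal A^*y-q_t)\big).$$

Let $\tilde R_t$ be a fresh draw of $\mathrm{Sp}_{\sigma_1,1/n}(\mathcal A^*y-q_t)$, with the sign of its second component reversed.

**(c)** Let $\mathcal D_t(u)=\sum_kD(u,u_{t+1-k})$, the sum being over the powers of two that divide $t+1$. This function separates in $\Xi$ and $w$. With $c_0$ a large constant, take in turn

$$\Xi_{t+1}=\arg\min_\Xi\{-\tilde R_t\bullet v+c_0\tau^2\mathcal D_t\},\qquad w_{t+1}=\arg\min_w\{(\tilde R_t+v_{t+1})\bullet z(w)+c_0\tau^2\mathcal D_t\}.$$

Step (c) needs only matrix exponentials and a projection of the eigenvalues of $U$, so it costs $\tilde O(n^\omega)$. The extra anchors in $\mathcal D_t$ limit the movement of the iterates on every time scale. This is what keeps step (a) cheap.

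**4.2. Analysis.** By Lemma 3.2, we may assume that all draws are exact. Define

$$E^{(s)}=\mathcal R_{k(s)}N_s,\qquad E_t=\sum_{s\le t<s+k(s)}E^{(s)},$$

so that $\hat p_t=\mathcal A(p_t+E_t)$. Define also

$$R_t=(I-\mathbf P)\big(z_t+(E_t^1,0)\big)-\mathbf P\big(v_t+(0,E_t^2)\big),\qquad\xi_t=\tilde R_t-R_t .\tag{4.3}$$

**Lemma 4.1.** *Given the history before $N_s$ is drawn, $E^{(s)}$ has mean zero. Moreover,*

$$\mathbb E\|E^{(s)}\|_F^2\le2\eta\tau,\qquad\mathbb E|E^{(s)}|_\tau^2=O(\ell^3\eta T/k(s)),\qquad\mathbb E|\xi_t|_\tau^2=O(\ell^3\eta\tau).$$

*The mean of $\xi_t$, given the history before step* (b), *has second moment at most $e^{-c\ell}$.*

*Proof.* The claims on $E^{(s)}$ follow from Lemmas 3.1 and 3.3, since $\tau/\bar k\le T/k$.

Let $y^*$ solve $\mathcal A(\mathcal A^*y^*-q_t)=\hat p_t$. Then

$$\mathcal A^*y^*-q_t=\Pi(p_t+E_t)-\Pi^\perp q_t=(R_t^1,-R_t^2).$$

Put $\tilde\Pi=\mathcal A^*KK^T\math\cal A$, so that $\|\Pi-\tilde\Pi\|\le1/2$. A repetition in step (b) replaces the error $e=\mathcal A^*(y-y^*)$ by $(\Pi-\tilde\Pi)e-\tilde\Pi N$. Here $N$ is centered, and $\mathbb E\|\tilde\Pi N\|_F^2=O(m\sigma_1^2)=O(\eta\tau)$.

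By induction on $t$, the initial error has a second moment polynomial in $n$. Hence the final error has negligible mean and second moment $O(\eta\tau)$. By Lemma 3.1 with $\mathcal R=I$, the noise of the last draw satisfies

$$\mathbb E|N|_\tau^2=O(\ell^3n\sigma_1^2+n^2\sigma_1^2/\tau)=O(\ell^3\eta\tau).\qquad\square$$

**Lemma 4.2.** *Let $\mathcal D=\sum_{t<T}\mathcal D_t(u_{t+1})$. Then*

$$\mathbb E\Big[\sum_t\|R_t\|_F^2+\tau\Big\|\sum_tR_t\Big\|+\tau^2\mathcal D\Big]=O(\ell^2\tau^2),\qquad\mathbb E\Big|\sum_tE_t\Big|_\tau=O(\tau).$$

*Proof.* Apply the three-point inequality for Bregman distances to step (c), with comparison point $u'=(w^*,\Xi')$. For each power of two $k$, the terms $D(u',u_{t-k})-D(u',u_t)$ telescope over the multiples $t$ of $k$. Therefore

$$\sum_t\left[(\tilde R_t+v_{t+1})\bullet(z_{t+1}-z^*)-\tilde R_t\bullet(v_{t+1}-v')\right]\le c_0\tau^2\big(O(\ell^2)-\mathcal D\big).\tag{4.4}$$

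Shifting the index in $\sum v_{t+1}\bullet(z_{t+1}-z^*)$ costs $O(\tau^2)$. By (4.2), replacing $z_{t+1},v_{t+1}$ by $z_t,v_t$ in the products with $\tilde R_t$ costs at most

$$\tfrac14\|R_t\|_F^2+\tfrac14|\xi_t|_\tau^2+O(\tau^2)D(u_{t+1},u_t).$$

Since $\mathbf Pz^*=z^*$, expanding (4.3) gives the identity

$$v_t\bullet(z_t-z^*)+R_t\bullet(z_t-z^*-v_t)=\|R_t\|_F^2-R_t\bullet(E_t^1,-E_t^2)-E_t\bullet(q_t-q^*),$$

where $q^*=(0,z^{*2})$. Finally, $\max_{v'}v'\bullet\sum\tilde R_t=\tau\|\sum\tilde R_t\|$. For $c_0$ large, (4.4) thus yields

$$
\begin{aligned}
\tfrac14\sum\|R_t\|_F^2+\tau\Big\|\sum\tilde R_t\Big\|+2\tau^2\mathcal D\le{}&O(\ell^2\tau^2)+\sum\left(|\xi_t|_\tau^2+\|E_t\|_F^2\right)\\
&-\sum\xi_t\bullet(z_t-z^*-v_t)+\sum E_t\bullet(q_t-q^*).
\end{aligned}
$$

By Lemma 4.1, the first two sums on the right have expectation $O(\tau^2)$.

In the last sum, $E^{(s)}$ occurs for at most $k(s)$ values of $t$. The term $E^{(s)}\bullet(q_s-q^*)$ has mean zero, so it remains to bound the products $E^{(s)}\bullet(q_t-q_s)$. Let $\mathcal D^{(s)}$ be the sum of $D(u_j,u_{j-k(j)})$ over $s<j<s+k(s)$. Then $\sum_s\mathcal D^{(s)}\le c_1\ell\,\mathcal D$ for a constant $c_1$. Each relevant $t$ reaches $s$ in $O(\ell)$ moves $j\mapsto j-k(j)$. By (4.2),

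$$\sum_tE^{(s)}\bullet(q_t-q_s)\le O(\tau)\,k(s)\,|E^{(s)}|_\tau\sqrt{\ell\mathcal D^{(s)}}\le\frac{\tau^2\mathcal D^{(s)}}{c_1\ell}+O(\ell^2)\,k(s)^2|E^{(s)}|_\tau^2 .$$

Since $\sum_sk(s)=O(\ell T)$, the last sum has expectation at most

$$\tau^2\,\mathbb E\mathcal D+O(\ell^6\eta T^2)=\tau^2\,\mathbb E\mathcal D+O(\tau^2).$$

By (3.2) and Lemma 4.1, both $|\sum\xi_t|_\tau$ and $|\sum E_t|_\tau$ have expectation $O(\tau)$. Both claims follow. □

**Theorem 4.3.** *Suppose that a whitener is given and that $z(w^*)\in\mathcal L^\perp\times\mathcal L$ for some $w^*\in\mathcal W$. With high probability, one can compute $w\in\mathcal W$ and $z'\in\mathcal L^\perp\times\mathcal L$ with $|z'-z(w)|_\tau\le1/300$ in*

$$\tilde O\big(\tau(m^2+n^\omega)+\mathrm{MM}(mn,n,\tau)+\mathrm{MM}(n^2,m,\tau)+W(\tau)\big)$$

*operations.*

*Proof.* Let bars denote averages over $t$. By (4.3),

$$\mathbf P(\bar z+\bar v+\bar E)=\bar z+(\bar E^1,0)-\bar R .$$

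By Lemma 4.2, the quantities $\mathbb E\|\bar R\|$, $\mathbb E\|\bar R\|_F^2/\tau$, and $\mathbb E|\bar E|_\tau$ are $O(\ell^2/\lambda)$. Take $w=\bar w$, and let $z'$ be the left-hand side above, computed as in section 2.2. By linearity, this needs only one application of each $\mathcal R_k$. The required accuracy holds with probability at least $3/4$.

It remains to count operations. In step (a), we have

$$\Delta+QNQ=\mathrm{Sp}(\Delta)-(N-QNQ).$$

Store the products of the $A_i$ with a basis of $\ker Q_k$. Applying $\mathcal A$ to $N-QNQ$ then costs $\tilde O(mn\bar k+n^\omega)$, and applying it to $\mathrm{Sp}(\Delta)$ costs $O(m)$ per kept coordinate. By (4.2) and Lemma 4.2, the expected total number of these coordinates is

$$\tilde O\big(nT+\tau^2\,\mathbb E\mathcal D/\sigma_0^2\big)=\tilde O(d\tau).$$

In step (b), the initial error exceeds the previous final error in Frobenius norm by at most $\|R_{t-1}\|_F+\|R_t\|_F+\|q_t-q_{t-1}\|_F$. At $t=0$ it is $O(\tau)$. Hence the squared Frobenius norms of all matrices sampled in step (b) have expected sum $\tilde O(\tau^2)$. The expected number of kept coordinates is

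$$\tilde O(nT+\tau^2/\sigma_1^2)=\tilde O(m\tau+n^2).$$

Together with Lemmas 3.2 and 3.3, this gives the stated cost in expectation. Abort a run that exceeds a large multiple of it, check the output directly, and repeat $O(\ell)$ times. □

## 5. A primal-dual path-following algorithm.

Let $(X,S,y)\in\mathcal N(\tau,\nu)$. Let $P$ be a Nesterov–Todd scaling, so that $PXP^T=P^{-T}SP^{-1}$. In the next two lemmas, we apply this scaling and divide by $\sqrt\nu$. We may then assume that $X=S=V$ and $\nu=1$. Define

$$z(w)=\big(I-V+U+V^{-1/2}\Lambda_1V^{-1/2},\ \ I-V-U+V^{-1/2}\Lambda_2V^{-1/2}\big).\tag{5.1}$$

**Lemma 5.1.** *Write the scaled central point as $(e^Y,e^{-Y})$. Then $\|Y\|_F^2\le2\tau$, and $z(w^*)\in\mathcal L^\perp\times\mathcal L$ for some $w^*\in\mathcal W$.*

*Proof.* The relation $(e^Y-V)\bullet(e^{-Y}-V)=0$ reads

$$V\bullet(e^Y+e^{-Y}-2I)=\|V-I\|_F^2\le\tau .$$

Since $V\succeq I/2$ and $e^Y+e^{-Y}-2I\succeq Y^2$, the first claim follows. Take

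$$U=\tanh Y,\qquad\Lambda_1=V^{1/2}(e^Y-I-U)V^{1/2},\qquad\Lambda_2=V^{1/2}(e^{-Y}-I+U)V^{1/2}.$$

As $e^x\ge1+\tanh x$, this triple lies in $\mathcal W$. Its image is $(e^Y-V,\ e^{-Y}-V)$. □

**Lemma 5.2.** *Let $w\in\mathcal W$, and let $z'=z(w)+(E_1,E_2)\in\mathcal L^\perp\times\mathcal L$ with $|E_j|_\tau\le1/100$. Then*

$$(X_+,S_+)=(V,V)+z'/10\in\mathcal N(0.95\tau,1).$$

*Proof.* We have $X_+\succeq0.549I+U/10$ and $S_+\succeq0.549I-U/10$. Hence $\lambda_{\min}[X_+S_+]\ge0.549^2-0.01>1/4$.

Let $X^\circ,S^\circ\succeq0.449I$ be obtained from $X_+,S_+$ by deleting the terms containing $\Lambda_1,\Lambda_2$. The function $\operatorname{Tr}(X^{1/2}SX^{1/2})^{1/2}$ is monotone in both arguments and is at least $X^{1/2}\bullet S^{1/2}$. Therefore

$$2\operatorname{Tr}V_+\ge\operatorname{Tr}(X^\circ+S^\circ)-\|(X^\circ)^{1/2}-(S^\circ)^{1/2}\|_F^2\ge\operatorname{Tr}(X^\circ+S^\circ)-\frac{\|X^\circ-S^\circ\|_F^2}{4(0.449)}.$$

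The last fraction is at most $0.046\tau$. Since the components of $z'$ are orthogonal,

$$X_+\bullet S_+\le\|V\|_F^2+\tfrac1{10}\left[2V\bullet(I-V)+\tau+V\bullet(E_1+E_2)\right].$$

Substituting both bounds into $\|V_+-I\|_F^2=X_+\bullet S_+-2\operatorname{Tr}V_++n$, we obtain

$$\|V_+-I\|_F^2\le0.8\|V-I\|_F^2+0.1\tau+0.1(V-I)\bullet(E_1+E_2)+0.046\tau\le0.95\tau.\qquad\square$$

**Algorithm I.** Until $\nu=2^{-L}\nu_0$, repeat the following steps.

1. Use Theorem 4.3 to take the step of Lemma 5.2.
2. Replace $\nu$ by $\max\{2^{-L}\nu_0,\ \nu(1+\sqrt{\tau/n}/100)^{-2}\}$.

Then keep $\nu$ fixed and repeat step 1, replacing $\tau$ by $\max\{1,0.95\tau\}$ each time, until $\tau=1$.

**Theorem 5.3.** *For every $1\le\tau\le n$, Algorithm I solves the path-following problem with high probability in $\tilde O(L\,\mathrm{Cost}_\tau(m,n))$ operations, where*

$$\mathrm{Cost}_\tau(m,n)=\sqrt{n\tau}\,(m^2+n^\omega)+\sqrt{\frac n\tau}\,\mathrm{MM}(n^2,m,\tau)+\max_{\tau\le r\le n}\sqrt{\frac nr}\,\big[\mathrm{MM}(mn,n,r)+W(r)\big].$$

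*Proof.* Step 2 multiplies $V$ by a factor between $1$ and $1+\sqrt{\tau/n}/100$. Since $1.01\sqrt{0.95}+0.01<1$, all iterates remain in $\mathcal N(\tau,\nu)$. There are $\tilde O(\sqrt{n/\tau}\,L)$ iterations.

We show that the data need not be fully rescaled at each iteration. Let $P_i$ be the scaling at iteration $i$, and let $N_i=P_i^{-1}P_i^{-T}$. We use the Riemannian distance $\|\ln(A^{-1/2}BA^{-1/2})\|_F$ on positive definite matrices [6]. By Lemma 5.1, both $N_i$ and $N_{i+1}$ are within $\sqrt{2\tau}$ of the same matrix $X_\nu/\sqrt\nu$. Hence $N_{i-k}$ and $N_i$ are within $k\sqrt{8\tau}$ of each other.

Let $h\ge1$ be minimal with $4^h\tau\ge n$. We store the data in a scaling $\bar P_i$, with the eigenvalues of $\bar P_iN_i\bar P_i^T$ in $[e^{-j/h},e^{j/h}]$. Here $j$ is the number of binary ones of $i\bmod2^h$.

If $2^h$ divides $i$, take $\bar P_i=P_i$. Otherwise, let $k=k(i)$. At most $8k^2\tau h^2$ eigenvalues of $N_{i-k}^{-1}N_i$ lie outside $[e^{-1/h},e^{1/h}]$. By the minimax principle, at most that many eigenvalues of $\bar P_{i-k}N_i\bar P_{i-k}^T$ lie outside $[e^{-j/h},e^{j/h}]$. Correcting them changes the scaling by a matrix of rank $\tilde O(k^2\tau)$. Updates of rank $\tilde O(r)$ thus occur $\tilde O(\sqrt{n/r}\,L)$ times.

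The matrices $G_1=\bar P_iP_i^{-1}$ and $G_2=G_1^{-T}$ have norms at most $\sqrt e$. In the stored scaling, (5.1) therefore has the form (4.1). Passing back multiplies errors by at most $e<3$. The cost follows from Theorem 4.3 and section 2.2. □

## 6. Reduction of the order.

We now assume that $m\ell^{25}\le k\le n$, and we work with the dual barrier function

$$f_\nu(y)=-b^Ty/\nu-\ln\det S(y).$$

At a strictly feasible $y$, let $g=\nabla f_\nu(y)$ and $B(h)=-S^{-1/2}(\mathcal A^*h)S^{-1/2}$. Put $\psi(x)=x-\ln(1+x)$ and $\Psi(B)=\operatorname{Tr}\psi(B)$. Then

$$f_\nu(y+h)-f_\nu(y)=g^Th+\Psi(B(h)).$$

For any strictly feasible $X$ we also have, as a function of $y$,

$$f_\nu(y)=\text{const}+\Psi\big(X^{1/2}S(y)X^{1/2}/\nu-I\big).\tag{6.1}$$

Let $h^*=y_\nu-y$, let $x_i>-1$ be the eigenvalues of $B(h^*)$, and let $\chi(x)=\ln(1+x)-x/(1+x)$. We use two measures of centrality:

$$\gamma(y)=f_\nu(y)-f_\nu(y_\nu)=\sum\chi(x_i),\qquad\delta(y)=\sum\psi(x_i).$$

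Thus $g^Th^*=-\gamma-\delta$. The following inequalities are elementary:

$$
\begin{gathered}
\tfrac14\min\{x^2,|x|\}\le\psi(x)\le\max\{1,1+x\}\,\chi(x),\\
\chi(x)\ge x^2/8\ \ (x\le1),\qquad\chi(x)\ge\tfrac14\ln(1+x)\ \ (x\ge1).
\end{gathered}\tag{6.2}
$$

Let $G$ be a fresh $n\times k$ matrix of independent $N(0,1/k)$ entries. The *sketch* of $B\in\mathcal S^n$ is the traceless matrix

$$\tilde B=G^TBG-\frac{\operatorname{Tr}G^TBG}{k}I .$$

With $\epsilon=\ell^{-2}$ and a large absolute constant $\theta$, the model of the barrier is

$$\phi(h)=g^Th+\frac{1+\epsilon}{\theta}\Psi(\theta\tilde B(h))=g^Th-\tilde\nu\ln\det(I+\theta\tilde B(h)),\qquad\tilde\nu=\frac{1+\epsilon}\theta .$$

Its minimizer is a central point of the following SDP of order $k$:

$$\max\{-g^Th:\ \tilde S(h)\equiv I+\theta\tilde B(h)\succeq0\}.\tag{6.3}$$

A *reduced step* computes a point $(\tilde X,\tilde S(\hat h),\hat h)$ in the neighborhood $\mathcal N(1,\tilde\nu)$ of (6.3), and sets $y_+=y+\hat h$.

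**Lemma 6.1.** *Fix $F\in\mathcal S^n$, and let $s=\|F\|+\|F\|_F/\sqrt k$. With probability $1-e^{-\Omega(k)}$,*

$$\|\tilde F\|=O(s),\qquad\big|\,\|\tilde F\|_F-\|F\|_F\,\big|\le s/10 .$$

*Proof.* The first bound follows from Bernstein's inequality for $x^TG^TFGx-\operatorname{Tr}F/k$ and a net of the unit sphere of $\mathbb R^k$ [25].

With probability $1-e^{-k}$, the matrix $G$ lies in a set on which $\|FG\|=O(s)$. On this set, the map $G\mapsto\|\tilde F\|_F$ is $O(s)$-Lipschitz. Extend it with the same constant. By Gaussian concentration, the extension has variance $O(s^2/k)$, and it is within $s/20$ of its mean with probability $1-e^{-\Omega(k)}$.

Both functions have $L^4$ norm $O(s\sqrt k)$, so their $L^2$ distance is $se^{-\Omega(k)}$. The claim follows because

$$\mathbb E\|\tilde F\|_F^2=(1+1/k-2/k^2)\|F\|_F^2.\qquad\square$$

By a net argument, with high probability,

$$\tfrac12\|B(h)\|_F\le\|\tilde B(h)\|_F\le2\|B(h)\|_F\qquad\text{for all }h.\tag{6.4}$$

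We also use a standard fact [25]: with probability $1-e^{-\Omega(\epsilon^4k)}$, the matrix $G^T$ preserves lengths within $1\pm\epsilon^2$ on a fixed subspace of dimension $o(\epsilon^4k)$.

For the next two lemmas, suppose that $\gamma=\gamma(y)\le\Gamma$, where $\ell^3\le\Gamma\le k\ell^{-20}$. Put $\delta=\delta(y)$ and $R=32\Gamma/\epsilon$, and define

$$\mathcal B=\Big\{B(h):\sum_i\min\{\lambda_i^2,|\lambda_i|\}\le R\Big\},\qquad\alpha=\min\{\alpha_0,\ c_3\Gamma/\delta\},\qquad u=\alpha h^*.$$

Here the $\lambda_i$ are the eigenvalues of $B(h)$, and $\alpha_0,c_3$ are absolute constants chosen after $\theta$. Write $B(u)=J+F_u$, where $J\succeq0$ is the spectral part corresponding to the eigenvalues $x_i>1$. By (6.2),

$$\operatorname{rank}J\le6\gamma,\qquad\operatorname{Tr}J\le4c_3\Gamma,\qquad\|F_u\|\le\alpha,\qquad\|F_u\|_F^2\le8\alpha^2\gamma.\tag{6.5}$$

**Lemma 6.2.** *With high probability, the following statements hold.*

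(a) *If $B(h)\in\mathcal B$ and $\tilde S(h)\succ0$, then $B(h)\succeq-I/2$ and*

$$\phi(h)\ge f_\nu(y+h)-f_\nu(y)+\tfrac\epsilon2\Psi(B(h))-3\epsilon\Gamma .$$

(b) $\phi(u)\le-\alpha\gamma/2+O(\epsilon\Gamma)$.

(c) *For $h$ as in* (a), *the $i$th largest eigenvalue of $S(y+h)^{-1}S(y+u)$ is at most $8$, or else is $O(\theta)$ times the $i$th largest eigenvalue of $\tilde S(h)^{-1}\tilde S(u)$.*

*Proof.* Take an $n^{-5}$-net of $\mathcal B$ in the Frobenius norm. It has $e^{O(m\ell)}$ points. Let $\zeta=1/(2\theta)$. For each net point $B$ and each threshold $t\in\{\epsilon^2,\zeta\}$, write $B=H_t+F_t$, where $H_t$ contains the eigenvalues of modulus greater than $t$. Then $\|F_t\|_F^2\le R$, and $H_t$ has rank at most $R/t^2$ and trace norm at most $R/t$.

We have $R/k=O(\ell^{-18})$ and $m\ell=o(\epsilon^4k)$. A union bound therefore allows us to assume that:

- Lemma 6.1 holds for $F_u$ and for every $F_t$;
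- $G^T$ preserves lengths within $1\pm\epsilon^2$ on every space $\operatorname{range}H_t+\operatorname{range}J$;
- $\|G\|^2\le n$.

In particular, with a constant independent of $\theta$,

$$\|\tilde B-G^TH_tG\|=O(t).\tag{6.6}$$

(a) First let $B$ be a net point nearest to $B(h)$, and let $\tilde\lambda_i$ be the eigenvalues of $\tilde B$. Apply (6.6) with $t=\epsilon^2$ and Weyl's inequality. Each eigenvalue of $H_\zeta$ is then matched with its own eigenvalue of $\tilde B$, within a factor $1+O(\epsilon^2)$. It follows that

$$B\succeq-(2/\theta)I,\qquad\Psi(H_\zeta)\le(1+O(\epsilon^2))\Psi(\tilde B),\qquad\zeta^2\operatorname{rank}H_\zeta\le4\Sigma,$$

where $\Sigma=\sum\min\{\tilde\lambda_i^2,\zeta^2\}$.

The matrix $\tilde B-G^TH_\zeta G$ has norm $O(\zeta)$ and differs from $\tilde B$ in rank at most $\operatorname{rank}H_\zeta$. By interlacing of singular values, its squared Frobenius norm is $O(\Sigma)$. It differs from $\tilde F_\zeta$ by a multiple of $I$, whose squared Frobenius norm is $O(R^2/k)=o(\epsilon\Gamma)$. By Lemma 6.1,

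$$\Psi(F_\zeta)\le\|F_\zeta\|_F^2\le c\,\Sigma+\epsilon\Gamma,$$

with $c$ independent of $\theta$. Hence

$$\Psi(B)\le(1+O(\epsilon^2))\Psi(\tilde B)+c\,\Sigma+\epsilon\Gamma .$$

All terms here are Lipschitz functions on the region considered, so the inequality passes to $B(h)$ with an error $o(1)$. Differentiation shows that

$$\psi(\theta x)/\theta-\psi(x)\ge\tfrac15(\theta-1)\min\{x^2,\zeta^2\}\qquad(x>-1/\theta).$$

Choosing $\theta\ge5c+5$ proves (a).

(b) Write $\theta\tilde B(u)=A+\hat F$, where $A=\theta G^TJG\succeq0$. By (6.5) and Lemma 6.1, for small $\alpha_0$,

$$\|\hat F\|\le\tfrac12,\qquad\|\hat F\|_F=O(\theta\alpha\sqrt\gamma)+O(\Gamma/\sqrt k).$$

A first-order expansion at $A$ gives

$$\Psi(A+\hat F)\le\Psi(A)+\|A(I+A)^{-1}\|_F\|\hat F\|_F+\|\hat F\|_F^2 .$$

The nonzero eigenvalues of $A$ are at most $(1+\epsilon)\theta\alpha x_i$, where $x_i>1$. By convexity of $\psi$, we have $\Psi(A)\le(1+\epsilon)\theta\alpha\delta$.

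For $x\ge1$ and $0<t\le1/2$, we have $\min\{1,tx\}^2=O(\ln(1+x)/\ln(1/t))$. To see this, separate the cases $x\ge t^{-1/2}$ and $x<t^{-1/2}$. By (6.2), it follows that

$$\|A(I+A)^{-1}\|_F^2=O\big(\gamma/\ln(1/(2\theta\alpha_0))\big).$$

Thus, for a sufficiently small constant $\alpha_0$,

$$\phi(u)\le-\alpha(\gamma+\delta)+(1+\epsilon)^2\alpha\delta+\alpha\gamma/2+O(\epsilon\Gamma).$$

Since $\alpha\delta\le c_3\Gamma$, this proves (b).

(c) Let $H$ be the positive part of $H_{\epsilon^2}$ for a net point nearest to $B(h)$. By (a), (6.6), and the bound on $\hat F$,

$$
\begin{aligned}
I+B(h)&\succeq\tfrac14(I+H),&I+B(u)&\preceq2(I+J),\\
\tilde S(h)&\preceq\theta(I+G^THG),&\tilde S(u)&\succeq\tfrac12(I+G^TJG).
\end{aligned}
$$

Let $\mathcal U=\operatorname{range}H+\operatorname{range}J$. On $\mathcal U^\perp$, the pencil $(I+J,I+H)$ has eigenvalue $1$. Since $G^T$ is nearly isometric on $\mathcal U$, there is a linear map $x\mapsto\tilde x$ on $\mathcal U$ such that $G\tilde x$ has projection $x$ onto $\mathcal U$ and $\|\tilde x\|=(1+O(\epsilon^2))\|x\|$.

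The Rayleigh quotient of $(I+J,I+H)$ at $x$ is then within a factor $2$ of that of $(I+G^TJG,\ I+G^THG)$ at $\tilde x$. The minimax principle gives (c). □

**Lemma 6.3.** *With high probability, a reduced step is strictly feasible and satisfies*

$$\gamma(y_+)\le(1-\alpha/2)\gamma+O(\epsilon\Gamma),\qquad\delta(y_+)\le\max\{c_3\Gamma/(2\alpha_0),\ \delta/2\}.$$

*Proof.* Apply (6.1) to problem (6.3). It gives

$$\phi(h)=\phi_0+\tilde\nu\,\Psi\big(\tilde X^{1/2}\tilde S(h)\tilde X^{1/2}/\tilde\nu-I\big).\tag{6.7}$$

The last term is $O(1)$ at $\hat h$. Hence $\phi(\hat h)\le\phi(u)+O(1)\le-\alpha\gamma/2+O(\epsilon\Gamma)$.

Suppose that $B(\hat h)\notin\mathcal B$. Then some $t\hat h$ with $0<t<1$ gives equality in the definition of $\mathcal B$. By convexity, $\phi(t\hat h)\le O(\epsilon\Gamma)$. On the other hand, Lemma 6.2(a) and (6.2) give

$$\phi(t\hat h)\ge-\Gamma+\epsilon R/8-3\epsilon\Gamma\ge2\Gamma,$$

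a contradiction. Lemma 6.2(a) therefore applies to $\hat h$. It yields feasibility and the first inequality, and it shows that $\phi(\hat h)\ge-\Gamma-3\epsilon\Gamma$.

Consequently, the last term of (6.7) is at most $2\Gamma$ at $u$. Since $\tilde X/\tilde\nu\succeq\tilde S(\hat h)^{-1}/4$, the eigenvalues of $\tilde S(\hat h)^{-1}\tilde S(u)$ that exceed $8$ sum to $O(\theta\Gamma)$. By Lemma 6.2(c), the eigenvalues of $S(y_+)^{-1}S(y+u)$ that exceed $c_2$ sum to at most $c_2\Gamma$. Here $c_2\ge8$ depends only on $\theta$.

Now $S_\nu\preceq S(y+u)/\alpha$. So the eigenvalues of $S(y_+)^{-1}S_\nu$ that exceed $c_2/\alpha$ contribute at most $c_2\Gamma/\alpha$ to $\delta(y_+)$. By (6.2), the others contribute at most $c_2\gamma(y_+)/\alpha$. Thus $\delta(y_+)\le3c_2\Gamma/\alpha$, and we take $c_3=6c_2$. □

**Algorithm II.** Let $\Gamma=k\ell^{-20}$. A *phase* consists of $\Theta(\ell)$ reduced steps at fixed $\nu$.

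1. Perform a phase.
2. Until $\nu=2^{-L}\nu_0$, replace $\nu$ by $\max\{2^{-L}\nu_0,\ \nu/(1+\sqrt{\Gamma/(8n)})\}$ and perform a phase.
3. Perform $\Theta(\ell)$ further phases, and recover $X$ as in the proof below.

**Theorem 6.4** (order reduction). *Let $m\ell^{25}\le k\le n$. With high probability, Algorithm II solves the path-following problem by solving $\tilde O(\sqrt{n/k}\,L)$ path-following problems of order $k$. Each has $m$ constraints and requires $O(\ln n)$ halvings. For any $1\le\tau\le k$, the total number of operations is*

$$\tilde O\Big(L\sqrt{n/k}\,\big[\mathrm{MM}(mn,n,k)+n^\omega+\mathrm{MM}(m,k^2,m)+\mathrm{Cost}_\tau(m,k)\big]\Big).$$

*Proof.* Suppose that a phase starts with $\gamma\le\Gamma/2$ and $\delta\le n^{O(1)}$. This holds initially, by (6.1) and Lemma 5.1. By Lemma 6.3, $\gamma$ increases by only $O(\epsilon\ell\Gamma)=o(\Gamma)$ during the phase. After $O(\ell)$ steps, $\delta\le c_3\Gamma/\alpha_0$, and from then on $\alpha=\alpha_0$. The phase therefore ends with $\gamma\le\Gamma/10$ and $\delta=O(\Gamma)$.

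Next let $\nu'=\nu/(1+t)$, where $0\le t\le\sqrt{\Gamma/(8n)}$. Apply (6.1) at $\nu'$ with $X=X_\nu$, and use

$$\psi\big((1+t)(1+x)-1\big)=\psi(x)+tx+\psi(t)\le2\psi(x)+2t^2 .$$

The new value of $\gamma$ is then at most $\Gamma/5+2nt^2\le\Gamma/2$. Since $\operatorname{Tr}S_\nu^{-1}S_{\nu'}\le2n$, the new value of $\delta$ is $n^{O(1)}$ by (6.2). The hypothesis thus holds at the start of every phase. In step 3, we may halve $\Gamma$ in the analysis after each phase, and so we reach $\gamma\le\ell^3$.

*Primal recovery.* Let $\|g\|_*$ be the dual norm of $g$ with respect to $\|B(\cdot)\|_F$. By (6.4), the Gram matrix of the sketched data is within a factor $4$ of $\nabla^2f_\nu(y)$. Damped Newton steps with this matrix decrease $f_\nu$ by $\Omega(\min\{1,\|g\|_*^2\})$. By self-concordance [15], $\tilde O(1)$ such steps give $\|g\|_*\le n^{-2}$.

Let $Z$ be the matrix of least Frobenius norm with $Z\bullet\tilde B(h)=g^Th$ for all $h$. It is traceless, and $\|Z\|_F\le2\|g\|_*$. Hence $GZG^T\bullet B(h)=g^Th$ for all $h$. This says exactly that

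$$X=\nu S^{-1/2}(I+GZG^T)S^{-1/2}$$

satisfies $\mathcal AX=b$. Since $\|GZG^T\|_F\le2/n$, we have $(X,S,y)\in\mathcal N(1,\nu)$.

*The reduced problems.* At every reduced step,

$$\|g\|_*\le\|S^{1/2}S_\nu^{-1}S^{1/2}-I\|_F=O(1+\gamma)=O(n).$$

Define $Z$ as above, and let $\tilde\nu_0=1+\|Z\|_F$. The point $(\tilde\nu_0I+Z/\theta,\ I,\ 0)$ lies in $\mathcal N(1,\tilde\nu_0)$ for (6.3). So $O(\ln n)$ halvings reach $\tilde\nu$.

Forming $g$, the sketched data, and their Gram matrix accounts for the first three terms of the bound. The last term comes from Theorem 5.3, applied with the present value of $\ell$. □

**Corollary 6.5.** *Let $1/3\le\beta\le2$ and $m\le n^\beta$. In the model of section* 2.2, *with the bounds* (2.1), *the path-following problem can be solved with high probability in $\tilde O(n^{e(\beta)+o(1)}L)$ operations, where $e(\beta)$ is given by* (1.1).

*Proof.* We suppress terms $o(1)$ in the exponents. By convexity, the maximum in Theorem 5.3 need only be checked at $r=\tau$ and $r=n$. Option I is used unless stated otherwise.

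*Case $1\le\beta\le5/4$.* Take $\tau=n^{0.765}$. The first term of $\mathrm{Cost}_\tau$ has exponent $0.8825+\max\{2\beta,9/4\}\le\beta+2.133$. By (2.1), $\omega(2,1,0.765)<3.015$ and $\omega(2,1,1)\le25/8$. Splitting the dimension $m$ into blocks of size $n$ shows that the rectangular products obey the same bound. The term $\sqrt{n/\tau}\,m^\omega$ is smaller.

*Case $5/4<\beta\le8/5$.* Take $\tau=n^t$ with $t=\min\{2/3,2-\beta\}$. Each of $\mathrm{MM}(mn,n,\tau)$, $\mathrm{MM}(n^2,m,\tau)$, $\tau m^2$, $\tau n^\omega$, and $m^\omega$ has exponent at most $2+\beta$. The term at $r=n$ has exponent at most $\beta+17/8$. The total is therefore $2+\beta+(1-t)/2=e(\beta)$.

*Case $8/5<\beta\le2$.* Take $\tau=n^{2-\beta}$ and Option II. The terms without $W$ have exponent at most $3(1+\beta)/2\le e(\beta)$. The term with $W$ has exponent $e(\beta)$ at $r=n$. At $r=\tau$, its exponent is at most

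$$\frac{\beta-1}2+3+\frac{\beta^2}{4(3-\beta)}\le\frac{3(1+\beta)}2 .$$

*Case $1/3\le\beta\le7/8$.* Put $a=1+\beta$ and $s=a/\sqrt{1+a^2}$, so that $\beta<s\le15/17$. Apply Theorem 6.4 with $k=\max\{n^s,m\ell^{25}\}$ and $\tau=\sqrt k$. (If $k>n$, then $n$ is polylogarithmic in $L$, and Theorem 5.3 suffices.) By (2.1),

$$\frac{1-s}2+\omega(a,1,s)\le1+\frac a2+\frac a{4s}+\frac{s(1+a^2)}{4a}=e(\beta).$$

Since $\omega(1,1,1/2)=2$ and $\omega(2,2/3,1/2)=8/3$, the remaining terms in the bracket are at most $n^{9/4}+mk^{9/4}+k^3$. The first two have exponent at most $2+\beta\le\omega(a,1,s)$. For the third, we need $(1+5s)/2\le e(\beta)$. Equality holds at $\beta=1/3$. As functions of $\beta$, the left side has derivative below $0.55$, and the right side has derivative at least $0.9$.

*Case $7/8<\beta<1$.* Apply Theorem 6.4 in the same way with $s=\beta$ and $\tau=k^{0.765}$. By the first case, the reduced problems contribute the exponent $(1-\beta)/2+3.133\beta\le\beta+2.133$. With $r=\beta^2+\beta$, the sketches contribute

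$$2+\beta+\frac{1-\beta}2+\frac{(r-1)^2}{4r}.$$

The sum of the last two terms is convex in $\beta$ and is below $0.126$ at both endpoints. □

## 7. Concluding remarks.

We showed that following the central path of an SDP reduces to following the central paths of much smaller random SDPs. The smaller order need only exceed the number of constraints by a polylogarithmic factor. We also showed that long primal-dual steps can be computed from samples, with polylogarithmically many complete readings of the data per step. Together, these results improve the exponent of [19, 20] for every $1/3<\beta<2$.

For $1/3\le\beta\le7/8$, the exponent (1.1) is below that of forming one Newton system, because $\sqrt{1+a^2}<a+1/(2a)$. A direct comparison gives the same conclusion for $1.04\le\beta\le8/5$. Near $\beta=1$, our exponent exceeds that of one Newton system by at most $0.008$. The excess comes from the matrix exponentials in section 4.

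Two limitations remain. First, the bounds count exact real operations, and we make no claim about bit complexity or numerical stability. Second, we obtain no improvement for $\beta\le1/3$, where the barrier of [19] is the better tool. It would be interesting to combine that barrier with Theorem 6.4, and to extend the order reduction to $k<m$.
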